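# A Short Self-Contained Proof for Decentralized Decoding from Heterogeneous 1-Bit Measurements

Claude

*Autonomous unpublished manuscript*

This note gives an elementary proof of the error bound of Chen, Zhu and Zhu (Theorem 1 of their paper, henceforth CZZ), together with their linear convergence and support recovery results. The only tools quoted are Bernstein's inequality and the volume bound for nets. Throughout, $\widehat\Sigma_j=n^{-1}\sum_i x_{i,j}x_{i,j}^{\mathrm T}$, $z_j=n^{-1}\sum_i x_{i,j}Y_{i,j}$ and $\widehat\Sigma=m^{-1}\sum_j\widehat\Sigma_j$. A bar denotes an average over the $m$ nodes, and $|u|_M^2=u^{\mathrm T}Mu$.

**Contents**

- A. Setting and Main Results
- B. Derivation of the Stacked Updates
- C. Implications for the Convergence Factor
- D. Some Useful Lemmas
- E. Proof of Proposition 1
- F. Proof of Theorem 1
- G. Proof of Theorem 2
- H. Proof of Technical Lemmas

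## A. Setting and Main Results

### A.1 Model and algorithm

Node $j\in\{1,\dots,m\}$ observes $x_{i,j}\in\mathbb R^p$ and
$$Y_{i,j}=\xi_{i,j}\,\mathrm{sign}(x_{i,j}^{\mathrm T}\beta^\dagger+\varepsilon_{i,j}),\qquad i=1,\dots,n.$$
Here $m,p\ge2$, and the $N=mn$ observations are independent. The flip $\xi_{i,j}\in\{-1,1\}$ and the noise $\varepsilon_{i,j}$ are jointly independent of $x_{i,j}$, and their laws may vary across nodes. The covariates have mean zero and covariance $\Sigma$. The signal has support $\mathcal S$ of size $s$ and satisfies $|\beta^\dagger|_\Sigma=1$.

**Assumption 1.** $E(x_{i,j}\mid x_{i,j}^{\mathrm T}\beta^\dagger)=\Sigma\beta^\dagger(x_{i,j}^{\mathrm T}\beta^\dagger)$, and $c\overset{\rm def}=N^{-1}\sum_{i,j}E(Y_{i,j}x_{i,j}^{\mathrm T}\beta^\dagger)\ne0$.

**Assumption 2.** The network is undirected and connected, without self-loops.

**Assumption 3.** $\|u^{\mathrm T}x_{i,j}\|_{\psi_2}\le K|u|_2$ for all $u$.

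**Assumption 4.** The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$.

**Assumption 5.** $N\ge C_1s\log(ep/s)$.

Set $\lambda=C_0(\log p/N)^{1/2}$, where $C_0$ and $C_1$ exceed thresholds depending only on $(K,c_0)$. The target is $\beta^*=c\beta^\dagger$. Let $\widehat\beta$ be any minimizer of the pooled objective $\beta^{\mathrm T}\widehat\Sigma\beta/2-\bar z^{\mathrm T}\beta+\lambda|\beta|_1$, so that
$$\lambda\widehat\zeta\overset{\rm def}=\bar z-\widehat\Sigma\widehat\beta\in\lambda\,\partial|\widehat\beta|_1.\tag{A.1}$$

Fix $\tau>0$ and $\rho_j>\lambda_{\max}(\widehat\Sigma_j)$. Let $\mathcal N(j)$ be the set of neighbors of $j$, and put $\omega_j=1/\{\rho_j+2\tau|\mathcal N(j)|\}$. Starting from $p_0^{(j)}=0$ and arbitrary $\beta_0^{(j)}$, the generalized ADMM of CZZ iterates
$$
\begin{aligned}
p_{t+1}^{(j)}&=p_t^{(j)}+\tau\sum_{k\in\mathcal N(j)}(\beta_t^{(j)}-\beta_t^{(k)}),\\
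\beta_{t+1}^{(j)}&=\mathrm{Soft}_{\lambda\omega_j}\Big[\omega_j\Big\{(\rho_jI-\widehat\Sigma_j)\beta_t^{(j)}+z_j-p_{t+1}^{(j)}+\tau\sum_{k\in\mathcal N(j)}(\beta_t^{(j)}+\beta_t^{(k)})\Big\}\Big],
\end{aligned}\tag{A.2}
$$
where $\mathrm{Soft}$ is coordinatewise soft thresholding.

### A.2 Results

Let $W$, $D$ and $L=D-W$ be the adjacency, degree and Laplacian matrices. These and $\mathrm{diag}(\rho_j)$ act on $\mathbb R^{mp}$ through the Kronecker product with $I_p$. Let $\sigma$ be the least positive eigenvalue of $L$, and define
$$G=\mathrm{diag}(\rho_j)+\tau(D+W),\quad g=\lambda_{\max}(G),\quad \mu=\frac m{\tau\sigma},\quad \kappa=\min_j\lambda_{\min}(\widehat\Sigma_j).$$
Write $e_t\in\mathbb R^{mp}$ for the stack of the errors $\beta_t^{(j)}-\widehat\beta$. Put $A^2=\Phi_0/\lambda_{\min}(G)$, where $\Phi_0$ is the initial squared primal-dual distance defined in (B.3). Section C.1 shows that
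$$A^2\le g\,(3|e_0|_2^2+2\mu)/\min_j\rho_j.\tag{A.3}$$

**Proposition 1.** Under Assumption 2, for every $T\ge0$,
$$|e_{T+1}|_2\le A\gamma^T,\qquad\gamma=(1+\delta)^{-1/2},\qquad \delta^{-1}=g(\nu+4\mu).$$
One may take

(i) $\nu=1/\kappa$, for any data with $\kappa>0$;

(ii) $\nu=32c_0(1+g)(1+\mu)+4gA^2$, under Assumptions 1–5 and on the event $\mathcal E$ of Lemma D.1, even if $\kappa=0$.

**Theorem 1.** Under Assumptions 1–5, the following hold with probability at least $1-5p^{-2}$, simultaneously for all $j$ and $T\ge0$:
$$
\begin{aligned}
|\beta_{T+1}^{(j)}-\beta^*|_2&\le4c_0s^{1/2}\lambda+A\gamma^T,\\
|\beta_{T+1}^{(j)}-\beta^*|_1&\le16c_0s\lambda+p^{1/2}A\gamma^T,\\
\cos\theta_{T+1}^{(j)}&\ge1-c_0c^{-2}(4c_0s^{1/2}\lambda+A\gamma^T)^2.
\end{aligned}
$$
Here $\theta_{T+1}^{(j)}\in[0,\pi/2]$ is the angle between the lines spanned by $\beta_{T+1}^{(j)}$ and $\beta^\dagger$. It is taken to be $\pi/2$ if the iterate is zero.

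Thus, once $T\ge\log\{A/(s^{1/2}\lambda)\}/\log(1/\gamma)$, every node has error $O\{(s\log p/N)^{1/2}\}$ with a constant free of the network. There is no restriction on $m$ or $p/n$.

**Theorem 2.** Suppose in addition that $\|\Sigma_{\mathcal S^c\times\mathcal S}\Sigma_{\mathcal S\times\mathcal S}^{-1}\|_\infty\le1-\alpha$ for some $\alpha\in(0,1)$, and that $C_0$ exceeds a threshold depending on $(K,c_0,\alpha)$. Suppose also that $16c_0s\lambda\le1$, which holds eventually if $s^2\log p/N\to0$. Then, on the same event,

(i) $\mathrm{supp}(\widehat\beta)\subseteq\mathcal S$;

(ii) $|\widehat\beta-\beta^*|_\infty\le2\lambda\|\Sigma_{\mathcal S\times\mathcal S}^{-1}\|_\infty$. Hence the support and signs of $\beta^*$ are recovered if $\min_{\ell\in\mathcal S}|\beta^*_\ell|$ exceeds this bound.

I worked from the supplement of CZZ and did not have their main text. The two theorems are nonasymptotic forms of the conclusions derived in its Sections I and J. Assumption 5 is the sample size order in Theorem 3.1 of Huang et al. (2018), on whose argument their Lemma I.5 rests.

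### A.3 Earlier work and what is simplified

CZZ obtain linear convergence from Theorem 1(b) of Chang et al. (2015), after checking three matrix inequalities. That theorem assumes local designs of full column rank and *no nonsmooth term*, so it does not apply to the $\ell_1$ penalty. The resulting formula for $\delta$, their (G.3), vanishes when $\kappa=0$ and can fail when $\kappa>0$ (Section C.2). I therefore prove linear convergence with a different, explicit $\delta$.

The closest analyses known to me that allow an $\ell_1$ term use metric subregularity (Latafat et al., 2019; Huang et al., 2025; Yuan and Xiao, 2026). They treat related algorithms and rely on polyhedral error bounds such as those of Hoffman (1952) and Robinson (1981), whose constants are left unevaluated. Alghunaim et al. (2019) exploit a shared penalty with a different algorithm under strong convexity. Maros et al. (2022) allow singular local designs and prove linear convergence of gradient tracking up to a statistical tolerance.

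The proof below replaces the error-bound theory by two observations, each about $m$ real numbers.

1. If numbers in $[-1,1]$ have average $\pm1$, they all equal that average. The dual solution set is therefore a box with prescribed coordinate averages, and the distance to it can be bounded directly.
2. An average of subgradients of $|\cdot|$ at several points is a subgradient at the point of their convex hull nearest to zero. This point is the "minmod" of numerical analysis.

The second observation and Lemma D.3 are needed only for singular local designs. The rest of the argument also becomes shorter. One concentration lemma supplies all the probability, including the restricted eigenvalue bound that CZZ import. Theorem 2 needs no primal-dual witness and no inverse of a sample matrix.

I have not seen the two observations used in this way, but the remaining ideas are established.

- Step 1 of Section E is the proximal point inequality (Rockafellar, 1976; He and Yuan, 2012). Pairing it with an error bound is standard; see Shi et al. (2014) for decentralized ADMM.
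- The identity (D.1) goes back to Brillinger (1982) and Li and Duan (1989).
- Lemma D.1 uses the net argument of Baraniuk et al. (2008) and the sorted blocks of Candès et al. (2006). Loh and Wainwright (2012) give a similar inequality.
- Lemma D.2 is the cone argument of Bickel et al. (2009), also used by CZZ.
- Section G adapts the irrepresentability argument of van de Geer and Bühlmann (2009).

## B. Derivation of the Stacked Updates

Let $H=\mathrm{diag}(\widehat\Sigma_j)$ and $M=G-H$. Since $D+W\succeq0$ and $\rho_j>\lambda_{\max}(\widehat\Sigma_j)$, we have $M\succ0$. Stack the vectors
$$v_t^{(j)}\overset{\rm def}=z_j-\widehat\Sigma_j\widehat\beta-p_{t+1}^{(j)}$$
into $v_t$. The $p_t^{(j)}$ sum to zero over $j$, so $\bar v_t=\lambda\widehat\zeta$ for every $t$.

The relation $b=\mathrm{Soft}_{\lambda\omega}(\omega u)$ is equivalent to $u-b/\omega\in\lambda\partial|b|_1$. Also $\mathrm{diag}(\omega_j^{-1})=M+H+\tau L$. Hence (A.2) reads
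$$v_{t+1}=v_t-\tau Le_{t+1},\qquad v_{t+1}=\lambda\zeta_{t+1}+He_{t+1}+M(e_{t+1}-e_t),\tag{B.1}$$
where $\zeta_{t+1}^{(j)}\in\partial|\beta_{t+1}^{(j)}|_1$. Define the nonempty compact set
$$\mathcal K=\{v\in\mathbb R^{mp}:|v|_\infty\le\lambda,\ \bar v=\lambda\widehat\zeta\}.$$
If $\widehat\beta_\ell\ne0$, then $\widehat\zeta_\ell=\pm1$, which forces $v_\ell^{(j)}=\lambda\widehat\zeta_\ell$ at every node. Therefore
$$v\in\mathcal K\quad\Longrightarrow\quad v^{(j)}\in\lambda\partial|\widehat\beta|_1\ \text{ for all }j.\tag{B.2}$$
Finally, with $(\tau L)^+$ the pseudoinverse, let
$$\Phi_t=|e_t|_M^2+\min_{v\in\mathcal K}|v_t-v|_{(\tau L)^+}^2.\tag{B.3}$$

## C. Implications for the Convergence Factor

This section is not used in the proofs of Proposition 1 or the theorems.

### C.1 Size of the prefactor

Write $v_0=u-\tau Le_0$, where $u^{(j)}=z_j-\widehat\Sigma_j\widehat\beta$. Comparing the pooled objective at $\widehat\beta$ and at $0$ gives $\sum_{i,j}(Y_{i,j}-x_{i,j}^{\mathrm T}\widehat\beta)^2\le N$. Since $\lambda_{\max}(\widehat\Sigma_j)\le g$, it follows that $|u|_2^2\le gm$. Moreover, $\tau\lambda_{\max}(L)\le\tau\lambda_{\max}(D+W)\le g$.

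Taking $v=1\otimes\lambda\widehat\zeta$ in (B.3) now gives $\Phi_0\le g|e_0|_2^2+2g\mu+2g|e_0|_2^2$, which proves (A.3).

In particular, suppose the network and $\tau$ are fixed, $|e_0|_2$ is bounded, and the $\rho_j$ are bounded away from $0$ and $\infty$. Then $A$ is bounded and $\gamma$ is bounded away from one. As $p\to\infty$, the $\ell_2$ error is $O_p\{(s\log p/N)^{1/2}+\gamma^T\}$.

### C.2 The factor $m$ is necessary

Take the complete graph on $m\ge12$ nodes, with one-dimensional data and
$$\tau=1/m,\quad\widehat\Sigma_j=1,\quad\rho_j=2,\quad z=(0,1,\dots,1)^{\mathrm T}.$$
Choose $x\in(0,2/m]$ with $x\{1-(3-3/m)x\}=1/m$. For small $b>0$, put $\lambda=1-b(1+1/x)/m$, so that $\widehat\beta=0$. Starting from $bz$, the stacked iterates are $b_tz$, where $b_t=b(1+x)^{-t}$.

To check this, note that for $j\ge2$ the first equation of (B.1) gives $v_t^{(j)}=\lambda+b_t/(mx)$. The second equation then reduces to the definition of $x$. At node 1 it holds with $\zeta_{t+1}^{(1)}=O(b)\in[-1,1]$, uniformly in $t$.

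Any valid factor must thus satisfy $\gamma\ge(1+2/m)^{-1}$. Proposition 1(i) gives $\delta^{-1}\le4(1+4m)$, which has the correct order. Formula (G.3) of CZZ gives $\delta\ge3/64$ for every $m$, and so fails for large $m$.

## D. Some Useful Lemmas

Given $x_{i,j}^{\mathrm T}\beta^\dagger$, the variables $Y_{i,j}$ and $x_{i,j}$ are independent. Assumption 1 therefore gives $E(x_{i,j}Y_{i,j})=\Sigma\beta^\dagger E(Y_{i,j}x_{i,j}^{\mathrm T}\beta^\dagger)$, and averaging yields
$$E\bar z=\Sigma\beta^*.\tag{D.1}$$
Note also that $|c|\le1$ and $|c|c_0^{-1/2}\le|\beta^*|_2\le c_0^{1/2}$. Define
$$w=\bar z-\widehat\Sigma\beta^*,\quad\Delta=\widehat\beta-\beta^*,\quad k=\max(s,\lceil\lambda^{-2}\rceil),\quad\|u\|=|u|_2+k^{-1/2}|u|_1,$$
and put $\eta=1/(1296c_0^5)$. The three lemmas below are stated under Assumptions 1–5 and proved in Section H.

**Lemma D.1.** There are a constant $C_2=C_2(K,c_0)$ and an event $\mathcal E$, of probability at least $1-5p^{-2}$, on which
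$$\max(|w|_\infty,|\widehat\Sigma-\Sigma|_\infty)\le C_2(\log p/N)^{1/2}\le\lambda/2,\tag{D.2}$$
$$|u^{\mathrm T}(\widehat\Sigma-\Sigma)v|\le\eta\|u\|\,\|v\|\quad\text{for all }u,v\in\mathbb R^p.\tag{D.3}$$
Here $|\cdot|_\infty$ is the largest absolute entry.

**Lemma D.2.** On $\mathcal E$, we have $|\Delta|_2\le4c_0s^{1/2}\lambda$ and $|\Delta|_1\le4s^{1/2}|\Delta|_2$.

**Lemma D.3.** On $\mathcal E$, for any $h\in\mathbb R^p$ and $\zeta\in\partial|\widehat\beta+h|_1$,
$$|h|_2\le2c_0^{1/2}|h|_{\widehat\Sigma}+\lambda(\zeta-\widehat\zeta)^{\mathrm T}h.$$

## E. Proof of Proposition 1

*Proof of Proposition 1:* Fix $t$, and abbreviate $e=e_{t+1}$, $d=e_{t+1}-e_t$ and $\zeta=\zeta_{t+1}$. Put
$$r=He+Md,\qquad Q=|d|_M^2+\tau|e|_L^2+|e|_H^2.$$
Then $v_{t+1}=\lambda\zeta+r$. Since $H+M=G$, the matrix $(H^{1/2},M^{1/2})$ has norm $g^{1/2}$. This, and averaging over the nodes, give
$$|r|_2^2\le gQ,\qquad\lambda(\widehat\zeta-\bar\zeta)=\bar r.\tag{E.1}$$
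We show that $\Phi$ decreases by at least $Q$, and that $Q\ge\delta\Phi_{t+1}$.

*Step 1: descent.* Let $v$ attain the minimum in $\Phi_t$. The vector $v_{t+1}-v$ has node average zero, so it lies in the range of $L$. Expanding squares and using (B.1),
$$
\begin{aligned}
\Phi_t-\Phi_{t+1}&\ge\{|d|_M^2-2e^{\mathrm T}Md\}+\{\tau|e|_L^2+2e^{\mathrm T}(v_{t+1}-v)\}\\
&=Q+|e|_H^2+2e^{\mathrm T}(\lambda\zeta-v)\ \ge\ Q.
\end{aligned}\tag{E.2}
$$
The last inequality follows from (B.2) and the monotonicity of $\partial|\cdot|_1$. In particular,
$$\lambda_{\min}(G)|e|_2^2\le|e|_M^2+|e|_H^2\le\Phi_{t+1}+Q\le\Phi_t\le\Phi_0.\tag{E.3}$$

*Step 2: the dual error.* Fix a coordinate $\ell$. The $m$ numbers $\lambda\zeta_\ell^{(j)}$ lie in $[-\lambda,\lambda]$. By (E.1), their average differs by $\bar r_\ell$ from $\lambda\widehat\zeta_\ell$, which lies in the same interval. Move them toward one endpoint, staying inside the interval, until their average equals $\lambda\widehat\zeta_\ell$.

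The displacements $a_\ell^{(j)}$ have a common sign and sum to $m\bar r_\ell$. Hence
$$\sum_j(a_\ell^{(j)})^2\le(m\bar r_\ell)^2\le m\sum_j(r_\ell^{(j)})^2.$$
Doing this for every $\ell$ produces a point $\lambda\zeta+a\in\mathcal K$ whose distance from $v_{t+1}$ is $|r-a|_2\le2m^{1/2}|r|_2$. By (B.3) and (E.1),
$$\Phi_{t+1}\le g|e|_2^2+4g\mu Q.\tag{E.4}$$

*Step 3: contraction.* Suppose that $|e|_2^2\le\nu Q$ at every iteration. Then (E.4) gives $Q\ge\delta\Phi_{t+1}$, and (E.2) gives $\Phi_{t+1}\le\gamma^2\Phi_t$. By (E.3),
$$|e_{T+1}|_2^2\le\Phi_T/\lambda_{\min}(G)\le A^2\gamma^{2T}.$$
Since $\kappa|e|_2^2\le|e|_H^2\le Q$, this proves part (i).

*Step 4: singular local designs.* It remains to prove $|e|_2^2\le\nu Q$ for the $\nu$ of part (ii). Let $\widetilde\beta_\ell$ be the point nearest to zero in the interval
$$[\min_j\beta_{t+1,\ell}^{(j)},\ \max_j\beta_{t+1,\ell}^{(j)}].$$
If $\widetilde\beta_\ell\ne0$, all $m$ entries have its sign, and so $\bar\zeta_\ell=\mathrm{sign}(\widetilde\beta_\ell)$. Thus $\bar\zeta\in\partial|\widetilde\beta|_1$.

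Put $h=\widetilde\beta-\widehat\beta$. Each $h_\ell$ lies between the least and the greatest of the $e_\ell^{(j)}$. This gives $|h|_2\le|e|_2\le A$ by (E.3), and also $|h-\bar e|_2\le|e-1\otimes\bar e|_2$. Consequently,
$$|e-1\otimes h|_2^2\le(1+m)|e-1\otimes\bar e|_2^2\le2m|e|_L^2/\sigma\le2\mu Q.$$
Combining this with (E.1),
$$m^{1/2}|h|_{\widehat\Sigma}=|1\otimes h|_H\le Q^{1/2}+(2g\mu Q)^{1/2},\qquad m^{1/2}\lambda(\bar\zeta-\widehat\zeta)^{\mathrm T}h\le A(gQ)^{1/2}.$$
Lemma D.3 now yields
$$|e|_2\le|e-1\otimes h|_2+m^{1/2}|h|_2\le\{(2\mu)^{1/2}+2c_0^{1/2}+(8c_0g\mu)^{1/2}+Ag^{1/2}\}Q^{1/2}.$$
The square of the expression in braces is at most $4(2\mu+4c_0+8c_0g\mu+gA^2)\le\nu$. □

## F. Proof of Theorem 1

*Proof of Theorem 1:* Work on $\mathcal E$. The first two bounds follow from Lemma D.2, Proposition 1, the triangle inequality and $|\cdot|_1\le p^{1/2}|\cdot|_2$.

For the third, write $\beta=\beta_{T+1}^{(j)}$ and $\theta=\theta_{T+1}^{(j)}$. The distance from $\beta^*$ to the span of $\beta$ is $|\beta^*|_2\sin\theta$, which is at most $|\beta-\beta^*|_2$. Therefore
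$$\cos\theta\ge1-\sin^2\theta\ge1-c_0c^{-2}|\beta-\beta^*|_2^2.$$
□

## G. Proof of Theorem 2

*Proof of Theorem 2:* Rewrite (A.1) in terms of the population covariance:
$$\Sigma\Delta+\lambda\widehat\zeta=b\overset{\rm def}=w-(\widehat\Sigma-\Sigma)\Delta.\tag{G.1}$$
Lemma D.2 gives $|\Delta|_1\le16c_0s\lambda\le1$. If $C_0\ge8C_2/\alpha$, then (D.2) gives $|b|_\infty\le\alpha\lambda/4$.

Define $u$ by $u_{\mathcal S^c}=\Delta_{\mathcal S^c}$ and $u_{\mathcal S}=-\Sigma_{\mathcal S\times\mathcal S}^{-1}\Sigma_{\mathcal S\times\mathcal S^c}\Delta_{\mathcal S^c}$. Then $(\Sigma u)_{\mathcal S}=0$, so $u^{\mathrm T}\Sigma\Delta=u^{\mathrm T}\Sigma u\ge0$. Moreover, $|u_{\mathcal S}|_1\le(1-\alpha)|\Delta_{\mathcal S^c}|_1$ and $\Delta_{\mathcal S^c}^{\mathrm T}\widehat\zeta_{\mathcal S^c}=|\Delta_{\mathcal S^c}|_1$. Multiplying (G.1) by $u^{\mathrm T}$ gives
$$\alpha\lambda|\Delta_{\mathcal S^c}|_1\le\lambda u^{\mathrm T}\widehat\zeta\le u^{\mathrm T}b\le(\alpha\lambda/2)|\Delta_{\mathcal S^c}|_1.$$
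Hence $\Delta_{\mathcal S^c}=0$, which is (i). Then (G.1) gives $\Delta_{\mathcal S}=\Sigma_{\mathcal S\times\mathcal S}^{-1}(b-\lambda\widehat\zeta)_{\mathcal S}$, and (ii) follows. □

## H. Proof of Technical Lemmas

*Proof of Lemma D.1:* We use two standard facts (Vershynin, 2018, Lemma 2.7.7 and Corollaries 2.8.3 and 4.2.13).

- If $U_1,\dots,U_N$ are independent and each is a product of two variables of $\psi_2$-norm at most $K'$, then for some $a=a(K')>0$,
$$P\Big\{\Big|N^{-1}\sum_i(U_i-EU_i)\Big|>t\Big\}\le2e^{-aNt^2},\qquad0<t\le1.\tag{H.1}$$
- The unit sphere of $\mathbb R^q$ has a $1/4$-net with at most $9^q$ points.

The variables $Y_{i,j}-x_{i,j}^{\mathrm T}\beta^*$ and $u^{\mathrm T}x_{i,j}$, for unit $u$, have $\psi_2$-norms bounded in terms of $(K,c_0)$. By (D.1), $Ew=0$. Apply (H.1) to the entries of $w$ and $\widehat\Sigma-\Sigma$, with $t=C_2(\log p/N)^{1/2}$ and $C_2=2a^{-1/2}$. Since $s\log(ep/s)\ge\log(ep)$, we have $t\le1$ for large $C_1$. For $C_0\ge2C_2$, a union bound shows that (D.2) fails with probability at most $2p^{-3}+2p^{-2}$.

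Next let $q=\min(k,p)$, and take a $1/4$-net of the unit sphere on each support of size $q$. These nets contain at most $(9ep/q)^q$ points in total. Either $k=s$ or $k\le2\lambda^{-2}$, so
$$q\log(9ep/q)\le(4C_1^{-1}+12C_0^{-2})N.$$
Apply (H.1) with $t=\eta/2$. For large $C_0$ and $C_1$, all pairs of net points satisfy $|u^{\mathrm T}(\widehat\Sigma-\Sigma)v|\le\eta/2$, except with probability at most
$$2(9ep/q)^{2q}e^{-aN\eta^2/4}\le2p^{-2}.$$
Replacing one argument by a nearest net point changes the bilinear form by at most a quarter of its maximum over $q$-sparse unit vectors. That maximum is therefore at most $\eta$.

Finally, split an arbitrary $u$ into blocks $u_1,u_2,\dots$ of $k$ coordinates in decreasing order of magnitude. Then $|u_{i+1}|_2\le k^{-1/2}|u_i|_1$, so $\sum_i|u_i|_2\le\|u\|$. Split $v$ in the same way and sum over pairs of blocks to obtain (D.3). □

*Proof of Lemma D.2:* By (A.1), $\widehat\Sigma\Delta=w-\lambda\widehat\zeta$. Also $\widehat\zeta^{\mathrm T}\Delta\ge|\Delta|_1-2|\Delta_{\mathcal S}|_1$. Thus (D.2) gives
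$$|\Delta|_{\widehat\Sigma}^2+\lambda|\Delta|_1/2\le2\lambda s^{1/2}|\Delta|_2.\tag{H.2}$$
Hence $|\Delta|_1\le4s^{1/2}|\Delta|_2$ and $\|\Delta\|\le5|\Delta|_2$. By (D.3),
$$|\Delta|_{\widehat\Sigma}^2\ge(c_0^{-1}-25\eta)|\Delta|_2^2\ge|\Delta|_2^2/(2c_0).$$
Substituting this in (H.2) proves the $\ell_2$ bound. □

*Proof of Lemma D.3:* Put $\Gamma=\lambda(\zeta-\widehat\zeta)^{\mathrm T}h$. For each $\ell$,
$$(\zeta_\ell-\widehat\zeta_\ell)h_\ell\ge(1-|\widehat\zeta_\ell|)|h_\ell|\ge0.$$
Indeed, if $\widehat\beta_\ell=0$, then $\zeta_\ell h_\ell=|h_\ell|$. Otherwise $|\widehat\zeta_\ell|=1$, and the claim is monotonicity.

Choose $h'_\ell=\pm|h_\ell|$ with $\widehat\zeta_\ell h'_\ell\ge0$. Using $\lambda\widehat\zeta=w-\widehat\Sigma\Delta$, (D.2) and (D.3),
$$\Gamma\ge\lambda|h|_1-(w-\widehat\Sigma\Delta)^{\mathrm T}h'\ge\lambda|h|_1/2-c_0|h|_2|\Delta|_2-\eta\|h\|\,\|\Delta\|.$$
Lemma D.2 gives $\|\Delta\|\le5|\Delta|_2\le20c_0k^{1/2}\lambda$. Multiplying the display by $2/(k^{1/2}\lambda)\le2$, we obtain
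$$k^{-1/2}|h|_1\le2\Gamma+8c_0^2|h|_2+40c_0\eta\|h\|.$$
Since $40c_0\eta\le1/2$, this implies $\|h\|\le4\Gamma+18c_0^2|h|_2$. A second use of (D.3) gives
$$|h|_2\le c_0^{1/2}|h|_{\widehat\Sigma}+(c_0\eta)^{1/2}\|h\|\le c_0^{1/2}|h|_{\widehat\Sigma}+\Gamma/9+|h|_2/2,$$
and the lemma follows. □

## References

Alghunaim, S. A., K. Yuan, and A. H. Sayed (2019). A linearly convergent proximal gradient algorithm for decentralized optimization. arXiv:1905.07996.

Baraniuk, R., M. Davenport, R. DeVore, and M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation 28*, 253–263.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics 37*, 1705–1732.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

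Candès, E. J., J. Romberg, and T. Tao (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics 59*, 1207–1223.

Chang, T.-H., M. Hong, and X. Wang (2015). Multi-agent distributed optimization via inexact consensus ADMM. *IEEE Transactions on Signal Processing 63*, 482–497.

Chen, C., L. Zhu, and Z. Zhu. Efficient decoding from heterogeneous 1-bit compressive measurements over networks, with supplement. *Statistica Sinica*, doi:10.5705/ss.202024.0329.

He, B. and X. Yuan (2012). Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. *SIAM Journal on Imaging Sciences 5*, 119–149.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards 49*, 263–265.

Huang, J., Y. Jiao, X. Lu, and L. Zhu (2018). Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM Journal on Scientific Computing 40*, A2062–A2086.

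Huang, J., X. Wang, D. Liu, J. Lan, and R. Wu (2025). Communication-efficient decentralized optimization via double-communication symmetric ADMM. arXiv:2511.05283.

Latafat, P., N. M. Freris, and P. Patrinos (2019). A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. *IEEE Transactions on Automatic Control 64*, 4050–4065.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *Annals of Statistics 17*, 1009–1052.

Loh, P.-L. and M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics 40*, 1637–1664.

Maros, M., G. Scutari, Y. Sun, and G. Cheng (2022). Decentralized sparse linear regression via gradient-tracking: Linear convergence and statistical guarantees. arXiv:2201.08507.

Robinson, S. M. (1981). Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study 14*, 206–214.

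Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization 14*, 877–898.

Shi, W., Q. Ling, K. Yuan, G. Wu, and W. Yin (2014). On the linear convergence of the ADMM in decentralized consensus optimization. *IEEE Transactions on Signal Processing 62*, 1750–1761.

van de Geer, S. A. and P. Bühlmann (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics 3*, 1360–1392.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yuan, T. and X. Xiao (2026). Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization. arXiv:2609.27400.
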